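# A uniform error bound for the replica prediction of false positives with Gaussian inactive regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Okajima, Meng, Takahashi and Kabashima used the replica method to derive four equations for Lasso that keep the active regressors fixed and average over the inactive ones. They proposed that these equations need no relation between the dimension and the sample size. We prove this for the number of false positives, FP. If the inactive regressors are i.i.d. standard Gaussian and independent of the other data, the equations have a unique solution, and their prediction $k$ satisfies
$$\mathbb E|\mathrm{FP}-k|\le C(1+k^{3/4})$$
with an absolute constant $C$. The bound holds for every sample size, dimension, penalty level, active submatrix and nonzero response, including at phase transitions. It extends to all differentiable convex losses that are bounded below. The exponent $3/4$ is optimal, already for Lasso with one active regressor. We also verify the predicted free energy and the profile of the false coefficients when $k$ is large. For Lasso, under further conditions, we verify their norm and the active coefficients.

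## 1 Introduction

Mean field formulas predict how many irrelevant variables a sparse estimator selects. Their proofs usually require the sample size $M$ and the dimension $N$ to grow proportionally, with the other parameters in a compact range. A user has a single problem, often with $N$ far larger than $M$, and needs to know whether the formulas apply to it.

Consider observations $y=Ax^0+\xi\in\mathbb R^M$, where $x^0$ has support $S$ of size $d$. Write $A=[A_S,B]$, where $B$ holds the $n=N-d$ inactive columns. We study
$$(\hat x_S,\hat w)\in\operatorname*{argmin}_{x,w}\ \mathcal L(A_Sx+Bw)+R(x)+\ell|w|_1 ,\tag{1}$$
and the number $\mathrm{FP}$ of nonzero entries of $\hat w$. Lasso has $\mathcal L(v)=|y-v|^2/2$, $R=\ell|\cdot|_1$ and $\ell=M\lambda$. Logistic and Huber regression with an $\ell_1$ penalty are other examples.

Okajima et al. (2023) obtained a heuristic prediction for Lasso conditionally on $(A_S,y)$. It matched simulations even when $M$ is of order $\log N$. They left its proof open and suggested that the approach extends to other learning problems.

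We show that one quantity controls the accuracy of this prediction: the predicted number of false positives itself.

### 1.1 Contributions

The results assume an independent Gaussian $B$ and a differentiable convex loss that is bounded below (Assumption 1).

- The replica equations have exactly one positive solution (Theorem 1). For Lasso this is Assumption 1.A of Okajima et al.
- The predicted count $k$ has mean absolute error at most $C(1+k^{3/4})$ (Theorem 2). No strong convexity, separability, noise condition or distance from a phase transition is required.
- For large $k$, the free energy is correct up to a small relative change of $n$, and the direction of $\hat w$ obeys the decoupling principle (Theorem 3).
- For Lasso with a full-rank $A_S$ and $d\le M/2-1$, the predictions of $|\hat w|$ and $\hat x_S$ hold with explicit errors. These also depend on the susceptibility $\chi$ (Theorem 4).
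- The exponent $3/4$ cannot be lowered, even for $d=1$ and $M\sim2\log N$ (Theorem 5).

### 1.2 Related Work

**Proportional regime.** Replica formulas for convex estimators have been proved by message passing (Bayati and Montanari, 2012; Su et al., 2017) and by Gaussian comparison (Stojnic, 2013; Thrampoulidis et al., 2018). The closest results on model size are due to Miolane and Montanari (2021) and Celentano et al. (2023). They control the selected fraction for Lasso, with constants depending on the aspect ratio and the model parameters. They do not cover $N/M\to\infty$ uniformly. Celentano et al. allow correlated regressors throughout the design, which we do not.

**Other scalings.** Wainwright (2009) determines when Lasso recovers the support. Han (2022) obtains exact risk asymptotics for constrained least squares under a nondegeneracy condition. Lecué and Shang (2026) determine the Lasso error up to constant factors over a wide range of penalties. Bellec and Zhang (2021) bound the variance of the model size. None of these gives a deterministic formula for FP.

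**Scenario optimization.** Campi and Garatti (2018) and Garatti and Campi (2022, 2026) relate the number of support constraints of a random program to the probability that its solution violates a new constraint. Lemma 6 is a form of their argument. That relation links two random quantities, and our main task is to determine one of them.

**Borrowed methods.** Representing fixed point equations by a convex problem in $L^2$ follows Celentano et al. (2023) and Bellec and Koriyama (2023). Concavity of localized Gaussian widths is central in Chatterjee (2014). Conditioning on one direction before a Gaussian comparison is familiar from nonlinear measurement models (Thrampoulidis et al., 2015). There the direction is the signal, while here it lies in the space of residuals.

### 1.3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B_\rho$ for its closed ball of radius $\rho$. The vector $z$ is standard Gaussian in $\mathbb R^M$. For a function $r(z)$, put $\|r\|=(\mathbb E|r|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants, $C_q$ depends only on $q$, and $\asymp$ means equality up to absolute factors.

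Eliminating the active coefficients from (1) gives
$$\min_w\ F(Bw)+\ell|w|_1,\qquad F(v)=\inf_x\{\mathcal L(A_Sx+v)+R(x)\}.\tag{2}$$

**Assumption 1.**

- **A:** The entries of $B$ are i.i.d. $\mathcal N(0,1)$ and independent of $F$.
- **B:** $F:\mathbb R^M\to\mathbb R$ is convex, differentiable and bounded below.
- **C:** $\nabla F(0)\ne0$.

We condition on $F$, so $(A_S,y)$ is arbitrary. Condition B holds if $\mathcal L$ has these three properties and $R$ is finite, convex and coercive. If C fails, then $\hat w=0$ and we set $k=0$. For Lasso, C means $y\neq0$.

The residual is $\hat r=-\nabla F(B\hat w)$. It does not depend on the choice of minimizer, and almost surely neither does the support of $\hat w$ (see the proof of Lemma 6).

## 2 Analysis of the replica equations

### 2.1 Fixed point equations

For $Z\sim\mathcal N(0,1)$ and $t\ge0$, put
$$\mu_0(t)=\Pr(|Z|>t)=\operatorname{erfc}(t/\sqrt2),\qquad \mu_j(t)=\mathbb E(|Z|-t)_+^j\quad(j>0).$$
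Given $Q,\chi>0$, define
$$v(z)=\operatorname*{argmin}_v\Big\{F(v)+\frac{|v+\sqrt Qz|^2}{2\chi}\Big\},\qquad r(z)=-\nabla F(v(z)).\tag{3}$$
With $t=\ell/\sqrt{\hat\chi}$, the replica equations are
$$\hat Q\chi=n\mu_0(t),\qquad Q\hat Q^2=n\hat\chi\mu_2(t),\qquad \hat\chi=\mathbb E|r|^2,\qquad \sqrt Q\,\hat Q=\mathbb E\langle z,r\rangle.\tag{4}$$

For Lasso, $r(z)=(y+\sqrt Qz-A_Sx_*(z))/(1+\chi)$. Here $x_*(z)$ is the Lasso estimator with design $A_S$, response $y+\sqrt Qz$ and penalty $(1+\chi)\lambda$. By Stein's lemma, (4) is then the system of Okajima et al.

**Theorem 1 (Unique fixed point).** Under Assumption 1.B–C, for all real $n,\ell>0$, the system (4) has exactly one solution in $(0,\infty)^4$.

The predicted number of false positives and the predicted free energy are
$$k=n\operatorname{erfc}\Big(\frac{\ell}{\sqrt{2\hat\chi}}\Big),\qquad \mathcal F(n)=\mathbb E\min_v\Big\{F(v)+\frac{|v+\sqrt Qz|^2}{2\chi}\Big\}-Q\hat Q+\frac{\chi\hat\chi}2 .$$

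### 2.2 Performance assessment

Fix $0<\varepsilon\le c$. We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $C_q(\varepsilon\sqrt k)^{-q}$ for every $q\ge2$. Thus $\sqrt\varepsilon$ may be any large multiple of $k^{-1/4}$.

**Theorem 2 (False positives).** Under Assumption 1, for all $M,n\ge1$ and $\ell>0$,
$$\mathbb E|\mathrm{FP}-k|\le C(1+k^{3/4}).\tag{5}$$
Moreover, $\hat k:=n\mu_0(\ell/|\hat r|)$ satisfies $|\log(\hat k/k)|\le C\sqrt\varepsilon$ w.h.p.

Now let $(A_S,y)$ have any law independent of $B$, and let $\bar k$ be the average of $k$. Jensen's inequality gives
$$|\langle\mathrm{FP}\rangle-\bar k|\le C(1+\bar k^{3/4}).$$
The false positive formula in Claim 2 of Okajima et al. is therefore asymptotically exact along every sequence of problems with $\bar k\to\infty$.

For the next result, let $\zeta\sim\mathcal N(0,I_n)$ and define the decoupled estimator
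$$w^\circ_j=\operatorname{sgn}(\zeta_j)\big(\sqrt{\hat\chi}\,|\zeta_j|-\ell\big)_+/\hat Q .$$

**Theorem 3 (Free energy and decoupling).** Under Assumption 1:

(a) W.h.p., the minimum in (2) lies between $\mathcal F((1+C\varepsilon)n)$ and $\mathcal F((1-C\varepsilon)n)$.

(b) For every closed set $\mathcal D$ of unit vectors and every $q\ge2$,
$$\Pr\Big[\operatorname{dist}\Big(\frac{\hat w}{|\hat w|},\mathcal D\Big)\ge C\sqrt\varepsilon\Big]\le2\Pr\Big[\frac{w^\circ}{|w^\circ|}\notin\mathcal D\Big]+C_q(\varepsilon\sqrt k)^{-q}.$$
On both sides, the event includes the case of a zero vector.

**Theorem 4 (Lasso coefficients).** Consider Lasso under Assumption 1. Suppose $A_S$ has full column rank, $1\le d\le M/2-1$, and $\varepsilon\le c(1+\chi)^{-2}$. Put $\bar x=\mathbb Ex_*(z)$, and let $x^{\rm LS}$ be the least squares estimator for $(A_S,y)$. With probability at least $1-C_qd(\varepsilon\sqrt k)^{-q}$,
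$$\Big|\frac{|\hat w|}{\sqrt Q}-1\Big|\le C(1+\chi)\sqrt\varepsilon,$$
$$|A_S(\hat x_S-\bar x)|\le C\sqrt\varepsilon\Big((1+\chi)\sqrt{dMQ}+\chi\,|A_S(\bar x-x^{\rm LS})|\Big).$$

For Lasso, (4) gives $\chi/(1+\chi)\le k/(M-d)$. So $\chi$ is bounded whenever $k/(M-d)$ stays below a constant less than one. The first estimate is relative, and remains informative when $Q\to0$.

### 2.3 Optimality of the exponent

**Theorem 5.** For every sufficiently large $M$ there is a noiseless Lasso problem with $d=1$, $|A_S|^2=M$ and $\log n=M/2+O(\log M)$ such that
$$k=(1+o(1))M\qquad\text{and}\qquad\mathbb E|\mathrm{FP}-k|\ge ck^{3/4}.$$

### 2.4 Outline of the derivation

The residual minimizes a convex function subject to $n$ random slab constraints. Gaussian comparison replaces them by one constraint, which compares $\langle z,r\rangle$ with a quantity of order $|r|\sqrt k/(1+t)$. When $M\asymp\log N$, this quantity is $O(|r|)$. So are the fluctuations of $\langle z,r\rangle$, and the usual comparison is too noisy.

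We show that the relevant part of each level set lies in a cap of angular radius $O(1/(1+t))$. Conditioning on the action of $B$ along its axis reduces the relative noise to $k^{-1/2}$. Lemma 3 connects these level sets to (4) at the same precision. Stability comes from the curvature of the Gaussian tail, so the loss needs no curvature of its own. Taking a square root gives $k^{-1/4}$.

## 3 Proofs

Replacing $F(v)$ by $F(\ell v)/\ell^2$, we assume $\ell=1$. For Lasso this only rescales $y$. In statements that hold w.h.p., we may assume that $\varepsilon\sqrt k$ exceeds a large constant.

Put $g(r)=\sup_v\{-\langle r,v\rangle-F(v)\}$. This function is closed and convex, with $g(0)<\infty$. It satisfies $g(r)\ge|r|-\max_{\mathbb B_1}F$, and its unique minimizer is $r^\circ=-\nabla F(0)\neq0$.

Call $r$ *feasible* if $|B^{\mathsf T}r|_\infty\le1$, and set
$$\mathcal P(r,w)=\langle B^{\mathsf T}r,w\rangle-|w|_1 .$$
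By the KKT conditions, $\hat r$ is feasible and $\mathcal P(\hat r,\hat w)=0$. Writing $\hat b=g(\hat r)$, the minimum in (2) is $-\hat b$, and
$$g(r)\ge\hat b-\mathcal P(r,\hat w)\quad\text{for all }r.\tag{6}$$
In particular, $\hat r$ minimizes $g$ among feasible points.

To a radius $\rho$ we attach $t=1/\rho$ and $\tau=1+t$. With $\psi=\sqrt{\mu_2}$, define
$$\kappa(\rho)=n\mu_0(t),\qquad\varphi(\rho)=\sqrt n\,\rho\,\psi(t).$$
Let $L_\rho$ be the tangent line of $\varphi$ at $\rho$. For compact $U$, put $\omega(U)=\mathbb E\max_{r\in U}\langle z,r\rangle$.

Lemmas 1–6 are proved in the Supplementary Materials.

**Lemma 1.** The function $\varphi$ is increasing and strictly convex, is $o(\rho)$ at zero, and satisfies $\varphi(\rho)\ge\sqrt n(\rho-1)$. Moreover:

1. $\varphi\varphi'=\rho\kappa$, $\ \varphi\asymp\sqrt\kappa\,\rho/\tau$, $\ -\psi'\asymp\tau\psi$ and $\psi''\asymp\tau^2\psi$.
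2. If $\rho'\le\rho$ and $\Lambda=\log(\kappa(\rho)/\kappa(\rho'))$, then $\Lambda\asymp(t'-t)\tau'$ and $1-(\rho'/\rho)^2\le C(1+\Lambda)/\tau^2$. In particular, $\tau'\asymp\tau$ when $\Lambda\le C$.
3. For all $\rho,\rho'>0$,
$$\varphi(\rho)-L_{\rho'}(\rho)\ge c\,\varphi(\rho)\min\{1,\log^2(\kappa(\rho)/\kappa(\rho'))\}.$$

**Lemma 2.** Let $H(z,s)$ be continuous, $\delta$-Lipschitz in $z$, and concave in $s$ on a compact interval. Then $\mathbb E\max_sH\le\max_s\mathbb EH+C\delta$.

**Lemma 3 (From average to pointwise constraints).** Let $h$ be closed, convex and bounded below. Suppose $r\in L^2$ satisfies $\mathbb Eh(r)\le b$, $\|r\|\le\rho$ and $\|r-\mathbb Er\|\le\delta$. Then
$$\omega\big(\{r':h(r')\le b,\ |r'|\le\rho,\ |r'-\mathbb Er|\le\delta\}\big)\ge\mathbb E\langle z,r\rangle-C\delta .$$

Given a unit vector $e$, write $r=|r|\cos\theta_r\,e+r_\perp$, with $r_\perp\perp e$, $\theta_r\in[0,\pi]$ and $\theta_0=0$. Let $\zeta,\zeta'$ be standard Gaussian in $\mathbb R^n$, independent of each other and of $z$. Put $\zeta_\theta=\zeta\cos\theta+\zeta'\sin\theta$ and
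$$\mathcal A(r,w)=|r|\langle\zeta_{\theta_r},w\rangle-|w|_1-\langle z,r_\perp\rangle,$$
$$X_\theta(\rho)=\max_{|w|=1}\{\rho\langle\zeta_\theta,w\rangle-|w|_1\},\qquad\Omega(U)=\max_{r\in U}\langle z,r_\perp\rangle .$$
The function $X_\theta$ is convex and nondecreasing.

**Lemma 4 (Conditional comparison).** For compact $U\subset\mathbb R^M$, a compact set $W$ of unit vectors, and $b\in\mathbb R$,
$$\Pr[U\text{ contains a feasible point}]\le2\Pr\big[\exists r\in U:\ X_{\theta_r}(|r|)\le\langle z,r_\perp\rangle\big],\tag{7}$$
$$\Pr\big[\max_W\min_U\mathcal P\ge b\big]\le2\Pr\big[\max_W\min_U\mathcal A\ge b\big].\tag{8}$$

**Lemma 5.** Let $\rho>0$, $\beta\ge1$ and $0<\varepsilon\le1/2$. Let $U$ be nonempty and compact, with diameter at most $\beta\rho/\tau$. Each of the following fails with probability at most $C_q\big(\beta/(\varepsilon\sqrt{\kappa(\rho)})\big)^q$.

1. $|X_\theta(\rho)-\varphi(\rho)|\le\varepsilon\varphi(\rho)$ for all $\theta\in[0,\beta/\tau]$.
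2. $|\Omega(U)-\omega(U)|\le\varepsilon\varphi(\rho)$, provided $U$ meets the line $\mathbb Re$.
3. $\max_{|w|=1}\min_U\mathcal P<(1+\varepsilon)\varphi(\rho)-\omega(U)$, provided $U\subset\mathbb B_\rho$.

If $U$ is convex and $\omega(U)\ge(1+\varepsilon)\varphi(\rho)$, the third event implies that $U$ contains a feasible point.

**Lemma 6.** Let $\Pr_n$ denote the law with $n$ inactive columns, and put $V=\hat k/n$. For an integer $1\le m\le n/2$ and a set $\mathcal J$ of integers,
$$\Pr\nolimits_{n+m}[\mathrm{FP}\in\mathcal J]\ge\mathbb E_n\Big[\mathbf 1_{\{\mathrm{FP}\in\mathcal J\}}\Big(\frac{1-V}{1-\mathrm{FP}/(n+m)}\Big)^m\Big].\tag{9}$$
For $x\in[0,1]$,
$$\Pr\nolimits_n\Big[\frac{\mathrm{FP}}{n+m}\ge V+x\Big]\le e^{-mx/2},\qquad\Pr\nolimits_n\Big[\frac{\mathrm{FP}}{n-m}\le V-x\Big]\le e^{-mx/2}.\tag{10}$$

### 3.1 Proof of Theorem 1

Consider the convex problem
$$\text{minimize }\ \mathbb Eg(r)\quad\text{over }r\in L^2\text{ with }\ \varphi(\|r\|)\le\mathbb E\langle z,r\rangle.\tag{11}$$
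Write $\sigma=\sqrt Q$, $\rho=\sqrt{\hat\chi}$ and $a=\sigma\hat Q$. Then (3) and (4) say that
$$\sigma z-\chi r\in\partial g(r),\qquad\rho=\|r\|,\qquad a=\mathbb E\langle z,r\rangle=\varphi(\rho),\qquad\chi=\frac{\sigma\kappa(\rho)}a=\frac{\sigma\varphi'(\rho)}\rho.\tag{12}$$
The gradient of $\varphi(\|r\|)$ is $\varphi'(\rho)r/\rho$. Hence positive solutions of (4) correspond exactly to nonzero minimizers of (11) with a Lagrange multiplier $\sigma>0$.

*Existence.* On $\{\mathbb Eg(r)\le g(0)\}$, the quantity $\mathbb E|r|$ is bounded. For every $K$, the constraint gives
$$\sqrt n(\|r\|-1)\le K\,\mathbb E|r|+\|r\|\,\|z\mathbf 1_{\{|z|>K\}}\| .$$
Taking $K$ large bounds $\|r\|$. Weak compactness and lower semicontinuity give a minimizer $r_*$.

For small $s>0$, the function $sr^\circ\mathbf 1_{\{\langle z,r^\circ\rangle>0\}}$ satisfies the constraint strictly and costs less than $g(0)$. So $r_*\ne0$, and a multiplier $\sigma\ge0$ exists. If $\sigma=0$, then $r_*=r^\circ$, which violates the constraint. Thus $\sigma>0$.

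*Uniqueness.* The Lagrangian is strictly convex, so $r_*$ is unique. This determines $\rho$, $a$, $k$ and $\chi/\sigma=k/a$.

For two multipliers $\sigma_1,\sigma_2$, the points in (3) are $v_i(z)=\sigma_i(kr_*(z)/a-z)$, and $\nabla F(v_1)=\nabla F(v_2)$. The map $z\mapsto v(z)$ is onto, because $z=-(v+\chi\nabla F(v))/\sigma$ is a preimage of $v$. Hence $\nabla F(v)=\nabla F(\sigma_2v/\sigma_1)$ for all $v$.

If $\sigma_1\ne\sigma_2$, continuity at zero makes $\nabla F$ constant. This contradicts Assumption 1.B–C. ∎

By duality, the minimum in (3) equals $\sigma\langle z,r_*\rangle-\chi|r_*|^2/2-g(r_*)$. Therefore $\mathcal F(n)=-\mathbb Eg(r_*)$, which is nonincreasing in $n$.

### 3.2 Proof of Theorem 2

Let $r_\nu,\rho_\nu,\sigma_\nu,b_\nu$ be the minimizer, its norm, the multiplier and the value of (11) with $\varphi$ replaced by $\nu\varphi$. This corresponds to $\nu^2n$ columns. The functions $\varphi$ and $\kappa$ always refer to the original $n$. At $\nu=1$ we write $r_*,\rho_*,\sigma,b_*$, and $a=\varphi(\rho_*)$.

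Replacing $\varphi$ by its tangent leaves the Lagrangian convex and preserves its first order condition. Hence
$$\mathbb Eg(r)-b_\nu\ge\sigma_\nu\big(\mathbb E\langle z,r\rangle-\nu L_{\rho_\nu}(\|r\|)\big)\quad\text{for all }r\in L^2.\tag{13}$$

By (12), $r_*$ is a $(\sigma/\chi)$-Lipschitz gradient of a convex function. Its Jacobian $J$ satisfies $\operatorname{tr}J^2\le(\sigma/\chi)\operatorname{tr}J$. The Gaussian Poincaré inequality and Stein's lemma give
$$\|r_*-\mathbb Er_*\|^2\le\sigma a/\chi=a^2/k.\tag{14}$$
Likewise, $\|r_\nu-\mathbb Er_\nu\|^2\le\varphi(\rho_\nu)^2/\kappa(\rho_\nu)$.

Put $T_\nu=\{g\le b_\nu\}$ and $T_\nu(\rho)=T_\nu\cap\mathbb B_\rho$. These sets are compact and convex. Where they are nonempty, $\omega(T_\nu(\rho))$ and $\Omega(T_\nu(\rho))$ are continuous and concave in $\rho$. When working with $T_\nu$, we take $e$ along its point nearest the origin, or arbitrarily if $0\in T_\nu$.

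**Lemma 7.** For $|\nu-1|\le c$:

1. $|\log(\kappa(\rho_\nu)/k)|\le C\sqrt{|\nu-1|}$.
2. $\omega(T_\nu(\rho))\le\nu L_{\rho_\nu}(\rho)$ whenever $T_\nu(\rho)\neq\emptyset$, and $\omega(T_\nu(\rho_\nu))\ge(\nu-C/\sqrt k)\varphi(\rho_\nu)$.
3. If $|\log(\kappa(\rho)/k)|\le1$, then $T_\nu(\rho)$ has diameter at most $C\rho/\tau$, and $\theta_r\le C/\tau$ on it.

*Proof.* If $\nu'<\nu$, then $b_{\nu'}\le b_\nu$. Applying (13) to $r_{\nu'}$ gives $\nu'\varphi(\rho_{\nu'})\le\nu L_{\rho_\nu}(\rho_{\nu'})$. Take one of the two indices equal to $1$. Lemma 1.3 then gives part 1.

For the upper bound in part 2, apply (13) to a maximizer of $\langle z,r\rangle$ over $T_\nu(\rho)$. The lower bound follows from Lemma 3 and (14).

For part 3, let $r_{\min}$ be the nearest point and $\rho_{\min}$ its norm. Part 2 gives $L_{\rho_\nu}(\rho_{\min})\ge0$, so
$$1-\rho_{\min}/\rho_\nu\le\frac{\varphi(\rho_\nu)}{\rho_\nu\varphi'(\rho_\nu)}\le\frac C{\tau_\nu^2}.$$
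By Lemma 1.2, $1-\rho_{\min}^2/\rho^2\le C/\tau^2$ throughout the stated range.

Every $r\in T_\nu(\rho)$ satisfies $\langle r-r_{\min},r_{\min}\rangle\ge0$. Hence $|r-r_{\min}|^2\le\rho^2-\rho_{\min}^2$, which bounds the diameter. If $\rho_{\min}>0$, it also gives $\cos\theta_r\ge\rho_{\min}/\rho$, which bounds the angle. If $\rho_{\min}=0$, then $\tau\le C$ and the angle bound is trivial. ∎

**Step 1: the norm of the residual.** Take $\nu=1+4\varepsilon$. By Lemma 7, $\omega(T_\nu(\rho_\nu))\ge(1+3\varepsilon)\varphi(\rho_\nu)$. By Lemma 5, w.h.p. $T_\nu(\rho_\nu)$ contains a feasible point. In that case
$$\hat b\le b_{1+4\varepsilon},\qquad\text{so that }\hat r\in T_\nu.\tag{15}$$

Define $\rho_\pm$ by $\kappa(\rho_\pm)=\kappa(\rho_\nu)e^{\pm K\sqrt\varepsilon}$, where $K$ is a large constant. If $\rho_+$ does not exist, the upper bound on $\hat k$ follows from $\hat k\le n$. If $T_\nu(\rho_-)$ is empty, the lower bound follows from (15). Otherwise Lemmas 1.3 and 7.2 give
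$$\omega(T_\nu(\rho_\pm))\le(1-3\varepsilon)\varphi(\rho_\pm).$$
Put $D_\theta(\rho)=X_\theta(\rho)-\Omega(T_\nu(\rho))$. By Lemmas 5 and 7.3, w.h.p.
$$D_\theta(\rho_-)>0,\qquad D_\theta(\rho_\nu)<0,\qquad D_\theta(\rho_+)>0 .$$
Each inequality holds for all angles that occur in $T_\nu$ up to the corresponding radius.

If $|\hat r|\ge\rho_+$, the segment from $\hat r$ to the feasible point in $T_\nu(\rho_\nu)$ contains a feasible point of $T_\nu$ with norm $\rho_+$. The third inequality and (7) exclude this w.h.p.

Now let $r\in T_\nu(\rho_-)$. The function $D_{\theta_r}$ is convex, positive at $\rho_-$ and negative at $\rho_\nu>\rho_-$. It is therefore positive at $|r|$. By (7), w.h.p. $T_\nu(\rho_-)$ has no feasible point. With Lemma 7.1, we obtain
$$|\log(\hat k/k)|\le K_1\sqrt\varepsilon\quad\text{w.h.p.}\tag{16}$$
for an absolute constant $K_1$.

**Step 2: the far tail.** We show that
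$$\Pr[\hat k>x]\le Cx^{-2}\qquad\text{for }x\ge C(1+k)^4.\tag{17}$$
Assume $x<n$. Choose radii $\varrho_1<\varrho_2<\varrho_3<\varrho_4$ at which $\kappa$ equals $x^{-2},x^{1/4},x^{1/2},x$, and write $t_i,\tau_i$ for their attached values. Then $\rho_*\le\varrho_2$.

Let $b\ge b_*$ be the smallest level at which $T=\{g\le b\}$ satisfies
$$\operatorname{dist}(0,T)\le\varrho_1\qquad\text{or}\qquad\omega(T\cap\mathbb B_{\varrho_3})\ge2\varphi(\varrho_3).$$
The distance is convex in $b$ and vanishes at $b=g(0)$. The width is concave in $b$. Both are continuous on $[b_*,\infty)$, since $b_*>\min g$ and $\operatorname{dist}(0,T_1)\le\rho_*<\varrho_3$. So this level exists. At $b_*$ the width is at most $\varphi(\varrho_3)$, so at $b$ it is at most $2\varphi(\varrho_3)$.

The set $T\cap\mathbb B_{\varrho_3}$ contains a feasible point except with probability $Cx^{-2}$:

- If $\operatorname{dist}(0,T)\le\varrho_1$, the nearest point is infeasible with probability at most $\kappa(\varrho_1)$.
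- Otherwise, Lemma 1.2 bounds the diameter by $C\sqrt{\log x}\,\varrho_3/\tau_3$, as in Lemma 7. Apply Lemma 5 with $\varepsilon=1/2$ and $q=9$.

The width is concave in the radius and nonnegative at $\varrho_2$. Thus, by Lemma 1,
$$\frac{\omega(T\cap\mathbb B_{\varrho_4})}{\varphi(\varrho_4)}\le2\,\frac{\varphi(\varrho_3)}{\varphi(\varrho_4)}\,\frac{\varrho_4-\varrho_2}{\varrho_3-\varrho_2}=2\,\frac{\psi(t_3)}{\psi(t_4)}\,\frac{t_2-t_4}{t_2-t_3}\le Cx^{-1/4}.$$
A set has diameter at most $\sqrt{2\pi}$ times its width. So $U=T\cap\{|r|=\varrho_4\}$ has diameter at most $Cx^{1/4}\varrho_4/\tau_4$.

If $U$ is nonempty, take $e$ along one of its points, so that $\theta_r\le Cx^{1/4}/\tau_4$ on $U$. Apply Lemma 5 with $\beta=Cx^{1/4}$, $\varepsilon=1/4$ and $q=8$. By (7), $U$ contains a feasible point with probability at most $Cx^{-2}$. The segment argument of Step 1 now proves (17).

**Step 3: the count.** Suppose $k\ge1$. By (16) with $q=8$,
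$$\Pr[|\hat k-k|>x]\le C(x/k^{3/4})^{-16}\qquad(0<x\le ck).$$
Between $ck$ and $C(1+k)^4$, this probability is at most $Ck^{-4}$. Beyond that, (17) applies. Integration gives
$$\mathbb E|\hat k-k|\le C(1+k^{3/4}).$$
For $k<1$, the same bound follows from (17) alone.

Integrating (10) gives $\mathbb E|\mathrm{FP}-\hat k|\le2(m/n)\mathbb E\hat k+5n/m$. For $n\ge2$, choose $m=\lceil n/(4\sqrt{1+k})\rceil$, which makes this at most $C\sqrt{1+k}$. The case $n=1$ is trivial. ∎

### 3.3 Proof of Theorem 3

**(a)** One inequality is (15). For the other, we show that
$$\hat b>b_\nu\quad\text{w.h.p.},\qquad\nu=1-(K_2+2)\varepsilon,\tag{18}$$
for a constant $K_2$ specified below. Let $U$ be the set of $r\in T_\nu$ with $|\log(\kappa(|r|)/k)|\le K_1\sqrt\varepsilon$. By (16), it suffices to show that w.h.p. $U$ contains no feasible point.

Assume $U\ne\emptyset$. The values $t=1/|r|$ on $U$ form a compact interval $I$ of length at most $C\sqrt\varepsilon/\tau$. The transformation $\tilde f(t)=tf(1/t)$ preserves convexity, concavity and affinity. By Lemma 1, $\tilde\varphi=\sqrt n\psi\asymp\sqrt k/\tau$ on $I$, and $\tilde\varphi$ is within $C\varepsilon\tilde\varphi$ of an affine function there.

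A convex function on an interval is at least twice its midpoint value minus its larger endpoint value. Apply this to the difference between $\tilde X_\theta$ and that affine function, using Lemma 5.1 at the three points. W.h.p.,
$$\tilde X_\theta\ge(1-K_2\varepsilon)\tilde\varphi\quad\text{on }I$$
for all angles occurring in $U$. The constant $K_2$ depends only on $K_1$, so the definition of $\nu$ is not circular.

The function $t\,\Omega(T_\nu(1/t))-\nu\tilde L_{\rho_\nu}(t)$ is concave on $I$ and $(C/\tau)$-Lipschitz in $z$. Its mean is nonpositive, by Lemma 7.2 and the Jensen bound $\mathbb E\Omega\le\omega$. By Lemma 2 and Gaussian concentration, w.h.p. it is at most $\varepsilon\tilde\varphi$ throughout $I$.

Since $L_{\rho_\nu}\le\varphi$, every $r\in U$ then satisfies
$$\langle z,r_\perp\rangle\le(\nu+\varepsilon)\varphi(|r|)<X_{\theta_r}(|r|).$$
Now (7) proves (18).

**(b)** Keep this $\nu$ and put $U=T_\nu(\rho_\nu)$. On the event (18), we have $\hat w\ne0$, and (6) gives $\min_U\mathcal P(\cdot,\hat w/|\hat w|)\ge0$. Apply (8) with $b=0$ and
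$$W=\{w:|w|=1,\ \operatorname{dist}(w,\mathcal D)\ge K_3\sqrt\varepsilon\}.$$

In the auxiliary problem, let $r\in U$ maximize $\langle z,r_\perp\rangle$. By Lemmas 5 and 7, w.h.p. this maximum is at least $(1-C\varepsilon)\varphi(\rho_\nu)$. Since $r$ depends only on $z$, the vector $\zeta_{\theta_r}$ is standard Gaussian. Use it to construct $w^\circ$.

Let $s$ be the soft thresholding of $\rho_\nu\zeta_{\theta_r}$ at level $1$. W.h.p. $|s|$ is within $\varepsilon\varphi(\rho_\nu)$ of $\varphi(\rho_\nu)$. For a unit vector $w$, let $w^+$ keep the coordinates whose signs agree with $\zeta_{\theta_r}$. Then
$$\mathcal A(r,w)\le\langle s,w^+\rangle-(1-C\varepsilon)\varphi(\rho_\nu).$$
If $\mathcal A(r,w)\ge0$, then $\langle s/|s|,w^+\rangle\ge1-C\varepsilon$. This bounds both $|w^+-s/|s||$ and $|w-w^+|$ by $C\sqrt\varepsilon$.

The thresholds $1/\rho_\nu$ and $1/\rho_*$ differ by at most $C\sqrt\varepsilon/\tau$. By the Chernoff bound, w.h.p. at most $Ck$ coordinates of $\zeta_{\theta_r}$ exceed either in absolute value. Since $|s|/\rho_\nu\asymp\sqrt k/\tau$, the unit vectors $s/|s|$ and $w^\circ/|w^\circ|$ are within $C\sqrt\varepsilon$.

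For large $K_3$, on these events $\max_W\min_U\mathcal A\ge0$ forces $w^\circ/|w^\circ|\notin\mathcal D$. ∎

### 3.4 Proof of Theorem 4

For Lasso, $g(r)=|r|^2/2-\langle y,r\rangle$ on $\mathcal C=\{|A_S^{\mathsf T}r|_\infty\le1\}$, and $g=\infty$ elsewhere. Put $\Gamma=1+\chi$ and $\bar r=\mathbb Er_*$. Then $r_*$ is the projection of $(y+\sigma z)/\Gamma$ onto $\mathcal C$, and $A_S\bar x=y-\Gamma\bar r$.

*The optimal value.* Strong convexity adds $\|r-r_*\|^2/2$ to the right side of (13) at index $1$. Apply this to $r_\nu$, with $\nu$ as in (18). Since $\varphi\ge L_{\rho_*}$,
$$b_*-b_\nu\le(1-\nu)\sigma L_{\rho_*}(\rho_\nu)-(\rho_\nu-\rho_*)^2/2 .$$
If $\rho_*\le1$, Lemmas 1 and 7.1 give $L_{\rho_*}(\rho_\nu)\le\varphi(\rho_\nu)\le Ca$. If $\rho_*>1$, maximizing over $\rho_\nu$ bounds the right side by $C\varepsilon\sigma a+C\varepsilon^2\chi^2\rho_*^2$, and $\chi\rho_*^2\le C\sigma a$. In both cases,
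$$\hat b\ge b_*-C\varepsilon\sigma a\quad\text{w.h.p.}\tag{19}$$

*Trial residuals.* Let $z_0$ be the projection of $z$ onto $\operatorname{span}(A_S,y)^\perp$, whose dimension is $m_0\ge M/2$. The component of $r_*$ in this subspace is $\sigma z_0/\Gamma$. With $a_0=\sigma m_0/\Gamma$, Stein's lemma gives $a_0\le a\le\sigma M/\Gamma\le2a_0$.

Fix $\eta\in\mathbb R$ and $u\in\operatorname{range}(A_S)$ with
$$|\eta|\le\sqrt\varepsilon,\qquad\Gamma|u|^2\le\varepsilon\sigma a,\qquad\chi|\langle u,\bar r\rangle|\le\sqrt\varepsilon\,\sigma a.\tag{20}$$
Set $r=r_*+u+\eta\sigma z_0/\Gamma$. Then $\mathbb E\langle z,r\rangle=a+\eta a_0$ and $\|r-\mathbb Er\|\le2a/\sqrt k$. Also
$$\Delta:=\|r\|^2-\rho_*^2=2\langle u,\bar r\rangle+|u|^2+(2\eta+\eta^2)\sigma a_0/\Gamma .$$
We have $|\Delta|\le C\sqrt\varepsilon\,a^2/k$, so $\kappa=k(1+O(\sqrt\varepsilon))$ between $\rho_*$ and $\|r\|$. Since $d\varphi^2/d\rho^2=\kappa$,
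$$\varphi(\|r\|)\le a+\chi\Delta/(2\sigma)+C\varepsilon a .$$

Let $h(r')=|r'|^2/2-\langle y,r'\rangle$ on $\mathcal C+u$, and $h=\infty$ elsewhere. Then $\mathbb Eh(r)=b_*+\Delta/2-\langle y,u\rangle$. By Lemmas 3 and 5.3, w.h.p. there is $r'$ with
$$h(r')\le\mathbb Eh(r),\qquad\mathcal P(r',\hat w)\le|\hat w|\big(\chi\Delta/(2\sigma)-\eta a_0+C\varepsilon a\big).$$
Bounding the squared loss below by its tangent with slope $r'$ gives
$$-\hat b\ge-h(r')-\langle u,A_S\hat x_S\rangle-\mathcal P(r',\hat w).$$
Together with (19), this yields
$$\langle u,y-A_S\hat x_S\rangle\le\frac\Delta2+\frac{|\hat w|}\sigma\Big(\frac{\chi\Delta}2-\eta\sigma a_0\Big)+C\varepsilon a(\sigma+|\hat w|).\tag{21}$$

*The norm of $\hat w$.* For $u=0$, (21) gives $(|\hat w|-\sigma)\eta a_0/\Gamma\le C\varepsilon a(\sigma+|\hat w|)$. The choices $\eta=\pm\sqrt\varepsilon$ prove the first estimate.

*The active coefficients.* For $\eta=0$, (21) and the first estimate give
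$$\langle u,A_S(\bar x-\hat x_S)\rangle\le C\Gamma\varepsilon\sigma a .$$
Let $f$ be a unit vector in $\operatorname{range}(A_S)$. Taking for $u$ the largest multiples of $\pm f$ allowed by (20), we get
$$|\langle f,A_S(\hat x_S-\bar x)\rangle|\le C\Gamma\sqrt\varepsilon\big(\sigma\sqrt M+\chi|\langle f,\bar r\rangle|\big).$$
Sum the squares over an orthonormal basis, with a union bound. The projection of $\Gamma\bar r$ onto $\operatorname{range}(A_S)$ is $A_S(x^{\rm LS}-\bar x)$, which proves the second estimate. ∎

### 3.5 Proof of Theorem 5

Take $A_S=\sqrt M\,e$ and $y=Ye$, with $|e|=1$ and $Y$ large.

*The prediction as $Y\to\infty$.* The trial function $e/\sqrt M+sz_\perp$ makes the constraint in (11) tight when $s(M-1)=\varphi(\rho)$, where $\rho^2=1/M+s^2(M-1)$. In terms of $t=1/\rho$, this is
$$1-t^2/M=\frac n{M-1}\,\psi(t)^2.\tag{22}$$
Suppose (22) has a positive root. Use the largest one, which gives the smallest $s$.

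The minimizer of (11) has the form $\alpha(z)e+s_Yz_\perp$ with $|\alpha|\le M^{-1/2}$. Comparison with the trial function gives
$$\|r_*\|^2/2+Y(M^{-1/2}-\mathbb E\alpha)\le\rho^2/2 .$$
Thus $\alpha\to M^{-1/2}$ in $L^2$ and $\limsup s_Y\le s$. Every limit point of $s_Y$ makes the constraint tight, so $s_Y\to s$. Hence $k\to n\mu_0(t)$ as $Y\to\infty$.

*A square root singularity.* Let $n_c$ be the maximum of $(M-1)(1-t^2/M)/\psi(t)^2$. It is attained at some $t_c\in(0,\sqrt M)$. The first order condition and the identity $\mu_2+t\mu_1=\mu_0$ give, at $t_c$,
$$n_c\mu_0=M-1,\qquad t_c/M=\mu_1/\mu_0\asymp1/\tau_c,\qquad M-t_c^2=M\mu_2/\mu_0\asymp1 .$$
In particular, $\log n_c=M/2+O(\log M)$.

In the variable $x=\tau_c(t-t_c)$, put
$$G_1=\sqrt{\frac{M-t^2}{M-t_c^2}},\qquad G_2=\frac{\psi(t)}{\psi(t_c)}.$$
The function $G_1$ is concave, $G_2$ is convex, and they are tangent at $x=0$ with value $1$. By Lemma 1, $(G_2-G_1)''\asymp1$ for $|x|\le c$.

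For $n=(1-\delta)n_c$, equation (22) reads $G_1=\sqrt{1-\delta}\,G_2$. For small $\delta$, its largest root therefore has $x\asymp\sqrt\delta$, and
$$1-\frac{n\mu_0(t)}{M-1}\asymp\sqrt\delta .$$
Take $n_+=\lfloor n_c\rfloor$ and $n_-=\lfloor(1-M^{-1/2})n_c\rfloor$. For large $Y$, the two predictions satisfy $k_\pm=(1+o(1))M$ and $k_+-k_-\ge2c_1M^{3/4}$, for a constant $c_1>0$.

*The law of FP cannot follow this change.* Let $\mathcal J$ be the set of integers within $c_1M^{3/4}$ of $k_-$. If $\Pr_{n_-}[\mathrm{FP}\in\mathcal J]<3/4$, the theorem holds with $n=n_-$.

Otherwise, apply (10) with $m=\lceil n_-/\sqrt M\rceil$ and $x=4\sqrt M/n_-$. With probability at least $1/2$ under $\Pr_{n_-}$,
$$\mathrm{FP}\in\mathcal J\qquad\text{and}\qquad V\le\mathrm{FP}/n_++C\sqrt M/n_+ .$$
By (9),
$$\Pr\nolimits_{n_+}[\mathrm{FP}\in\mathcal J]\ge\tfrac12\big(1-C\sqrt M/n_+\big)^{n_+-n_-}\ge c .$$
Every point of $\mathcal J$ is at least $c_1M^{3/4}$ from $k_+$, so the theorem holds with $n=n_+$. ∎

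## 4 Conclusion

For independent Gaussian inactive regressors and differentiable convex losses bounded below, the conditional replica equations predict the number of false positives with a universal error bound. The relative error is $O(k^{-1/4})$ for large $k$, and this rate is attained in the ultra-sparse regime.

When $k$ is bounded, our estimate gives only a bounded additive error. We have not treated the number of true positives, nondifferentiable losses, or inactive regressors that are correlated or non-Gaussian.

# Supplementary Materials

## A Proof of auxiliary lemmas

### A.1 Proof of Lemma 1

The functions $\mu_j$ are positive and continuous. As $t\to\infty$,
$$\mu_j(t)\sim\sqrt{2/\pi}\;j!\;e^{-t^2/2}\,t^{-j-1}.$$
Hence $\mu_j$ is comparable to $\mu_0/\tau^j$, with constants depending only on $j$, and $-(\log\mu_0)'\asymp\tau$. Integration by parts gives $\mu_2+t\mu_1=\mu_0$. Also
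$$\psi'=-\mu_1/\psi,\qquad\psi''=(\mu_0\mu_2-\mu_1^2)/\psi^3 .$$
The ratio $\mu_1^2/(\mu_0\mu_2)$ is continuous, is less than $1$ by Cauchy–Schwarz, and tends to $1/2$. It is therefore at most $1-c$. This proves part 1, monotonicity and strict convexity.

The behavior at zero follows from $\psi(\infty)=0$. The lower bound on $\varphi$ follows from $\rho|Z|\le(\rho|Z|-1)_++1$.

Integrating $-(\log\mu_0)'$ gives $\Lambda\asymp(t'-t)\tau'$. Part 2 follows, since $1-(\rho'/\rho)^2\le\min\{1,2(t'-t)/t'\}$.

For part 3,
$$\frac{\varphi(\rho)-L_{\rho'}(\rho)}{\varphi(\rho)}=\frac1{\psi(t)}\int_t^{t'}(s-t)\psi''(s)\,ds .$$
If $\tau|t'-t|\le1$, this is comparable to $\tau^2(t'-t)^2$, and hence to the squared logarithm. It increases as $t'$ moves away from $t$, so it is at least $c$ otherwise. ∎

### A.2 Proof of Lemma 2

Put $\bar H=\mathbb EH$ and normalize $\max\bar H=0$. Cut the interval where $\bar H$ equals $-\delta,-2\delta,\dots$. For each $j\ge0$, this gives at most two pieces on which $-(j+1)\delta\le\bar H\le-j\delta$.

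On such a piece, concavity bounds $H$ by twice its midpoint value minus its smaller endpoint value. This is at most $(1-j)\delta+3\Xi$, where $\Xi$ is the largest value of $|H-\bar H|$ at the three points.

Gaussian concentration gives $\Pr[\Xi>x\delta]\le6e^{-x^2/2}$. The sum of $\mathbb E((1-j)\delta+3\Xi)_+$ over all pieces is therefore at most $C\delta$. ∎

### A.3 Proof of Lemma 3

Assume $\delta>0$ and put $\bar r=\mathbb Er$. Conditioning $r$ on a finite partition preserves its mean and, by Jensen's inequality, the three hypotheses. Along refining partitions that generate the Borel sets, $\mathbb E\langle z,r\rangle$ converges. We may therefore assume that $r$ takes finitely many values. On their convex hull $P$, the function $h$ is finite and continuous.

Put $f(r')=(h(r')-b,\ |r'|^2-\rho^2)$. For $\gamma\in[0,\infty)^2$ and $s\ge0$, define
$$H(z;\gamma,s)=\max_{r'\in P,\ |r'-\bar r|\le s}\ \langle z,r'-\bar r\rangle-\gamma\cdot f(r').$$
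It is convex in $\gamma$, concave and nondecreasing in $s$, and $s$-Lipschitz in $z$.

By the minimax theorem, the width in the statement is at least $\mathbb E\inf_\gamma H(z;\gamma,\delta)$. Restrict $\gamma$ to $[0,K]^2$. Apply Lemma 2 to $-\min_{\gamma_2}H$ as a function of $\gamma_1$, and then to $-H$ as a function of $\gamma_2$. Letting $K\to\infty$ gives
$$\mathbb E\inf_\gamma H(z;\gamma,\delta)\ge\inf_\gamma\mathbb EH(z;\gamma,\delta)-C\delta .\tag{23}$$

Fix $\gamma$ and write $\bar H(s)=\mathbb EH(z;\gamma,s)$. Let $p\ge0$ be a supergradient of $\bar H$ at $\delta$, and set
$$G(s)=H(z;\gamma,s)-\bar H(\delta)-p(s-\delta).$$
Then $G$ is concave, $\mathbb EG(s)\le0$, and $\mathbb EG(\delta)=0$. For every $s\ge0$, concavity gives
$$G(s)\le\max_{[0,2\delta]}G+\frac s\delta\big(G(2\delta)-G(\delta)\big)_+ .$$
The first term has mean at most $C\delta$, by Lemma 2. The difference in the second term has nonpositive mean and is $3\delta$-Lipschitz. Its positive part thus has $L^2$ norm at most $3\delta$.

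Substitute the random value $s=|r-\bar r|$, whose $L^2$ norm is at most $\delta$. Cauchy–Schwarz gives $\mathbb EG(|r-\bar r|)\le C\delta$. Since $\mathbb Ef(r)\le0$ and $\mathbb E|r-\bar r|\le\delta$,
$$\mathbb E\langle z,r\rangle\le\mathbb EH(z;\gamma,|r-\bar r|)\le\bar H(\delta)+C\delta .$$
Combine this with (23). ∎

### A.4 Proof of Lemma 4

We use Gordon's (1988) inequality in the form of Thrampoulidis et al. (2014, Theorem II.1(i)). For compact index sets, a continuous function $f$, and independent standard Gaussian $G,\zeta',z$,
$$\Pr\Big[\min_u\max_w\{u^{\mathsf T}Gw+f(u,w)\}<b\Big]\le2\Pr\Big[\min_u\max_w\{|u|\langle\zeta',w\rangle+|w|\langle z,u\rangle+f(u,w)\}\le b\Big].$$
The inequality remains true if $u$ is replaced by a linear image $Pu$ in the Gaussian terms. For invertible $P$ this is a change of variables, and the general case follows by approximation. Letting $b$ decrease allows a weak inequality on the left.

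The vector $\zeta=B^{\mathsf T}e$ is independent of $(I-ee^{\mathsf T})B$. Condition on it, and take $Pr=r_\perp$ and $f(r,w)=\langle e,r\rangle\langle\zeta,w\rangle-|w|_1$. A point $r$ is feasible exactly when $\max_{|w|=1}\mathcal P(r,w)\le0$. Changing the sign of $z$ gives (7). Applying the inequality to $-\mathcal P$, with the roles of the two variables exchanged, gives (8). ∎

### A.5 Proof of Lemma 5

We may assume $\kappa=\kappa(\rho)\ge1$. Put
$$Y(\theta)=\frac1{n\mu_2(t)}\sum_{j=1}^n(|\zeta_{\theta,j}|-t)_+^2-1 .$$
When $Y(\theta)>-1$, we have $X_\theta(\rho)=\varphi(\rho)\sqrt{1+Y(\theta)}$. Rosenthal's inequality gives
$$\|Y(\theta)\|_{L^q}\le C_q\frac{(n\mu_4)^{1/2}+(n\mu_{2q})^{1/q}}{n\mu_2}\le\frac{C_q}{\sqrt\kappa}.$$

The derivative of $\zeta_\theta$ is a standard Gaussian vector independent of $\zeta_\theta$. Given $\zeta_\theta$, the variable $Y'(\theta)$ is therefore centered Gaussian with variance $4(1+Y(\theta))/(n\mu_2)$. Hence $\|Y'(\theta)\|_{L^q}\le C_q\tau/\sqrt\kappa$. Part 1 follows from Markov's inequality and
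$$\sup_{[0,\beta/\tau]}|Y|\le|Y(0)|+\int_0^{\beta/\tau}|Y'| .$$

For part 2, take $r_0\in U\cap\mathbb Re$ and put $\delta=\beta\rho/\tau\asymp\beta\varphi/\sqrt\kappa$. The variable $\max_U\langle z,r-r_0\rangle$ has mean $\omega(U)$ and is $\delta$-Lipschitz. It differs from $\Omega(U)$ by at most $\delta|\langle z,e\rangle|$. Gaussian concentration gives the claim.

For part 3, choose $e$ so that $U$ meets $\mathbb Re$, and let $r$ maximize $\langle z,r_\perp\rangle$ on $U$. Then
$$\max_{|w|=1}\min_U\mathcal A\le X_{\theta_r}(\rho)-\Omega(U).$$
The angle $\theta_r$ depends only on $z$, so $X_{\theta_r}(\rho)$ has the law of $X_0(\rho)$. Apply parts 1 and 2 with $\varepsilon/3$, and then (8).

Finally, if a convex $U$ has no feasible point, then $B^{\mathsf T}U$ is strictly separated from $[-1,1]^n$. This gives a unit vector $w$ with $\min_U\mathcal P(\cdot,w)>0$. ∎

### A.6 Proof of Lemma 6

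Let $\hat w$ and $w'$ be two minimizers, and let $\hat r$ be the residual of $\hat w$. We have
$$F(Bw')\ge F(B\hat w)-\langle\hat r,B(w'-\hat w)\rangle,\qquad|w'|_1\ge\langle\hat r,Bw'\rangle .$$
The objective values agree, so both are equalities. Hence $-\hat r$ is a subgradient of $F$ at $Bw'$, and the residual is unique.

If some minimizer has $w_j=0$, then $\hat r$ equals the residual of the problem without column $j$. That residual is independent of $B_j$, so almost surely its inner product with $B_j$ is not $\pm1$. Almost surely, every minimizer therefore has support $\{j:|\langle B_j,\hat r\rangle|=1\}$.

The support equals $J$ exactly when the problem restricted to $J$ has full support and its residual satisfies the other constraints. Given the columns in $J$, these constraints hold independently, each with probability $1-V$. Hence
$$\Pr\nolimits_n[\mathrm{FP}=j,\ V\in dv]=\binom nj(1-v)^{n-j}\,\pi_j(dv),$$
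where the measures $\pi_j$ do not depend on $n$.

For $j\le n$,
$$\binom{n+m}j\Big/\binom nj=\prod_{i=1}^m\Big(1-\frac j{n+i}\Big)^{-1}\ge\Big(1-\frac j{n+m}\Big)^{-m}.$$
This proves (9). For $j\le n-m$, we have $\binom{n-m}j/\binom nj\ge(1-j/(n-m))^m$, and so
$$\mathbb E_n\Big[\mathbf 1_{\{\mathrm{FP}\le n-m\}}\Big(\frac{1-\mathrm{FP}/(n-m)}{1-V}\Big)^m\Big]\le1 .$$
On each event in (10), the corresponding ratio, here or in (9), is at least $1+x$. Markov's inequality and $(1+x)^{-m}\le e^{-mx/2}$ complete the proof. ∎
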